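# Strong Duality for Correlated Equilibrium of Constrained Markov Game: A Calculus Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual theory of correlated equilibrium (CE) in constrained Markov games, due to Chen, Ma and Zhou, rests on a strong duality theorem. Its proof shows that the episode distributions available to a deviating agent form a convex compact set, and then applies a minimax theorem. In this work, we prove the same theorem without either step. One backward recursion produces a smooth function whose gradient is the constraint slack of an explicit modification, and minimizing this function gives strong duality. We also revisit the accompanying convergence theorem. Its duality gap bound follows in a few lines, with a smaller constant. Its constraint violation bound is false as stated. We give a counterexample and prove a corrected bound of order $\mathcal O(\frac1{\sqrt T}+\epsilon)$.

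## 1 Introduction

In a constrained Markov game, each agent maximizes its expected reward while keeping several other expected rewards above given thresholds. Chen, Ma and Zhou [4] call a feasible joint policy a CE if no agent gains from a feasible random modification of its recommended actions. Their central result, Theorem 2 of [4], states that the search for the best such modification has no Lagrangian duality gap.

The difficulty is that the Lagrangian is not concave in the modification. The proof in [4, Appendices A, B and D] therefore passes to distributions of episodes. It recovers policies from distributions, constructs a modification that realizes a mixture of two distributions, proves closedness, and invokes a minimax theorem. The other standard routes have the same outline. Occupation measures [1] or Kuhn's theorem [7] first show that mixtures can be realized, and a separation or linear programming theorem then supplies the multiplier. **The goal of this work** is a proof that needs neither of these two stages.

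### 1.1 Our Contributions

We prove the strong duality theorem of [4] in full, for history-dependent correlated policies and any number of constraints (Theorem 1). The whole proof is Appendix A. Beyond the existence of extrema, it uses the chain rule, the first-order condition at a minimum, and the fact that a distribution on $A$ points has entropy at most $\log A$.

We then treat the two bounds in the convergence theorem, Theorem 3 of [4]. We prove its duality gap bound with the leading constant reduced from $2$ to $\frac12$ (Theorem 2, item 1). Its constraint violation bound cannot be proved, because it fails in a game with two actions (Theorem 3, item 1). In its place, we prove that the constraints hold approximately on average over the output policy when the dual variable is projected onto a cube (Theorem 2, item 2). A second example shows that averaging alone does not repair the original statement (Theorem 3, item 2).

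### 1.2 Other Related Work

**Smoothing:** The log-sum-exp Bellman recursion is classical [11, 13]. Ying, Ding and Lavaei [12] compute the gradient of the resulting dual function for constrained Markov decision processes, and use strong duality as an input to their analysis. Proving a duality statement by minimizing log-sum-exp is also a known idea, as in the proof of Gordan's theorem in [3, Section 2.2]. These are the closest antecedents of our proof, which combines the two ideas.

**Constrained correlated equilibrium:** It is standard to view a deviating agent as controlling a decision process whose state includes the recommendation. Ni, Maddux and Kamgarpour [10] relate stochastic modifications to convex combinations of deterministic ones. Bernasconi et al. [2] show that computing approximate constrained CE is PPAD-complete, assuming that feasible deviations exist.

**Dual descent:** Iterates of dual methods are known to oscillate, so that violations in some rounds are offset by slack in others [5, 8]. Our first counterexample is an instance of this effect. Our corrected bound adapts the idea of controlling the dual iterates through a Slater point [9].

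## 2 Preliminaries of Constrained Markov Game

We use the model of [4]. There are $M$ agents, finite state and action spaces, a horizon $H$, an initial distribution $\rho$ and a transition kernel $\mathcal P$. At the history $x_h=(s_{1:h},a_{1:h-1})$ of states and played actions, a joint policy $\pi$ recommends a joint action drawn from $\pi_h(\cdot|x_h)$.

All statements concern an arbitrary agent $m$, whose superscript we omit. This agent has $A$ actions, rewards $r_{j,h}$ for $j=0,\dots,d$, and thresholds $c\in\mathbb R^d$. Its values, constraint slack and Lagrangian are

$$V_j(\pi):=\mathbb E_\pi\sum_{h=1}^H r_{j,h}(s_h,a_h),\qquad g(\pi):=\big(V_j(\pi)-c_j\big)_{j=1}^d,\qquad L(\pi,\lambda):=V_0(\pi)+\lambda^\top g(\pi).$$

Vector inequalities and positive parts are taken entrywise.

**Definition 2.1** (Stochastic modification [4])**.** *A modification $\phi$ replaces the agent's recommendation $i$ at history $x_h$ by an action $b\sim\phi(\cdot|x_h,i)$. The resulting joint policy is*

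$$(\phi\circ\pi)_h(b,a^{(\setminus m)}|x_h)=\sum_i\phi(b|x_h,i)\,\pi_h(i,a^{(\setminus m)}|x_h).$$

*We call $\phi$ feasible for $\pi$ if $g(\phi\circ\pi)\ge0$.*

The modifications form a finite product of simplices, and $V_j(\phi\circ\pi)$ is a polynomial in $\phi$. Hence, whenever a feasible modification exists, we may define

$$V^*(\pi):=\max_{\text{feasible }\phi}V_0(\phi\circ\pi),\qquad D(\pi):=V^*(\pi)-V_0(\pi).$$

As in [4], we call $D(\pi)$ the duality gap of $\pi$.

## 3 Strong Duality for Correlated Equilibrium

The only hypothesis is the one used in [4].

**Assumption 1** (Slater's condition)**.** *There is a vector $\xi>0$ such that every joint policy $\pi$ admits a modification $\bar\phi$ with $g(\bar\phi\circ\pi)\ge\xi$.*

**Theorem 1** (Strong duality; Theorem 2 of [4])**.** *Under Assumption 1, every joint policy $\pi$ satisfies*

$$\max_\phi\ \inf_{\lambda\in\mathbb R^d_+}L(\phi\circ\pi,\lambda)=\min_{\lambda\in\mathbb R^d_+}\ \max_\phi L(\phi\circ\pi,\lambda).\tag{1}$$

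We write an infimum on the left because its value is $-\infty$ for infeasible $\phi$.

To prove the theorem, we run backward induction on the Lagrangian, replacing each maximum by log-sum-exp at temperature $\tau>0$. This gives a smooth function $F$ and modifications $\phi_\lambda$ such that

$$\max_\phi L(\phi\circ\pi,\lambda)\le F(\lambda)\le L(\phi_\lambda\circ\pi,\lambda)+\tau H\log A,\tag{2}$$

$$\nabla F(\lambda)=g(\phi_\lambda\circ\pi).\tag{3}$$

At a minimizer of $F$ on $\mathbb R^d_+$, eq. (3) turns the first-order condition into feasibility and complementary slackness of $\phi_\lambda$. Eq. (2) then shows that the two sides of eq. (1) differ by at most $\tau H\log A$.

**Technical novelty.** The exact dual function can have a corner at its minimum. Several best responses are then tied, and a feasible one must be assembled by mixing them. This is why the usual proofs need both a mixing lemma and a duality theorem. The function $F$ has no corners, and its gradient is the slack of a single modification, so there is nothing to mix. The argument also exhibits an exactly feasible, $\tau H\log A$-optimal modification specified by $d$ multipliers.

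## 4 Convergence Analysis of the Primal-Dual Algorithm

Algorithm 1 of [4] starts from $\lambda_0=0$ and uses a stepsize $\eta$ and a box $\Lambda=\prod_j[0,u_j]$. In iteration $t=0,\dots,T-1$, it takes any joint policy $\pi_t$ that satisfies, for every agent,

$$\max_\phi L(\phi\circ\pi_t,\lambda_t)\le L(\pi_t,\lambda_t)+\epsilon.\tag{4}$$

Each agent then updates its multiplier by

$$\lambda_{t+1}=\operatorname{proj}_\Lambda\big(\lambda_t-\eta\,g(\pi_t)\big).\tag{5}$$

The output is $\pi_{\tilde t}$, with $\tilde t$ uniform on $\{0,\dots,T-1\}$. Expectations in this section are over $\tilde t$.

**Assumption 2** (Bounded reward)**.** *There are constants $r_{j,\max}>0$ with $0\le r_{j,h}\le r_{j,\max}$ for all $j$ and $h$.*

Put $B:=Hr_{0,\max}$, $G:=H\big(\sum_{j=1}^dr_{j,\max}^2\big)^{1/2}$ and $\xi_{\min}:=\min_j\xi_j$. We distinguish two measures of constraint violation:

$$W:=\sum_{j=1}^d\xi_j^{-1}\,\mathbb E\big[(c_j-V_j(\pi_{\tilde t}))_+\big],\qquad \overline W:=\sum_{j=1}^d\xi_j^{-1}\big(c_j-\mathbb E[V_j(\pi_{\tilde t})]\big)_+ .$$

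For $\eta=1/\sqrt T$ and $u_j=2B/\xi_j$, Theorem 3 of [4] asserts that $\mathbb E[D(\pi_{\tilde t})]\le 2G^2/\sqrt T+\epsilon$ and that

$$W\le\frac{2G}{\sqrt T}\sum_{j=1}^d\xi_j^{-2}+\frac{2G^2}{B\sqrt T}+\frac\epsilon B.\tag{6}$$

We prove the following.

**Theorem 2** (Convergence rate)**.** *Suppose that Assumptions 1 and 2 hold and $\eta=1/\sqrt T$. Write $\delta:=\frac{G^2}{2\sqrt T}+\epsilon$.*

1. *For every choice of $u\ge0$, we have $\mathbb E[D(\pi_{\tilde t})]\le\delta$.*
2. *If $u_j=2B/\xi_{\min}$ for all $j$, then*
$$\overline W\le\frac{2Bd}{\xi_{\min}^2\sqrt T}+\frac\delta B.$$

Item 1 implies the first assertion of [4]. Item 2 concerns $\overline W$, which is a weaker criterion than $W$, and it uses a cube. The cube coincides with the box of [4] when the margins $\xi_j$ are equal, and in particular when $d=1$. The next result shows that neither change can be dropped.

**Theorem 3** (Failure of the violation bound)**.** *Take $\eta=1/\sqrt T$ and $u_j=2B/\xi_j$. The following occur in games satisfying Assumptions 1 and 2, along runs that satisfy eq. (4) for every $\epsilon\ge0$.*

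1. *In a game with one constraint, $W\ge\frac12$ for every $T$. In particular, eq. (6) is false.*
2. *In a game where an agent has two constraints with unequal margins, $\overline W\ge\frac1{103}$ for infinitely many $T$.*

**Comparison to the existing analysis.** Our proof of item 1 of Theorem 2 condenses the telescoping argument in [4, Appendix F]. The error in the derivation of eq. (6) comes after eq. (41) of that appendix. That inequality holds for one comparison vector $\lambda$ common to all iterations, but the vector substituted into it depends on $t$. The sample complexity result in Corollary 5.1 of [4] is deduced from eq. (6), so its constraint violation claim is left unproved.

## 5 Conclusion

We have proved strong duality for CE of constrained Markov games by minimizing one explicit smooth function. We have also sharpened the duality gap bound of the primal-dual algorithm, refuted its constraint violation bound, and proved an averaged substitute. **Limitations:** Feasibility on average does not make any individual iterate an approximate CE. We do not provide an algorithm with that stronger guarantee.

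# Appendix

## A Proof of Theorem 1

Fix $\pi$ and $\tau>0$. For $h\le H$, let $z_h=(x_h,i_h)$ be the history together with the agent's current recommendation, and let $b_h\sim\phi(\cdot|z_h)$ be the action it plays. Let $z_{H+1}=(s_{1:H},a_{1:H})$ be the completed episode.

Given $(z_h,b_h)$, the other agents' actions follow $\pi_h(\cdot|x_h)$ conditioned on $i_h$, with an arbitrary fixed choice if $i_h$ has probability zero. The next state and recommendation are drawn from $\mathcal P$ and $\pi_{h+1}$. Thus neither the transition kernel $K(z_{h+1}|z_h,b_h)$ nor the law of $z_1$ depends on $\phi$. Write $\mathbb E_\phi$ for expectation over this process.

On completed episodes, set

$$U_\lambda(z_{H+1}):=\sum_{h=1}^Hr_{0,h}(s_h,a_h)+\sum_{j=1}^d\lambda_j\Big(\sum_{h=1}^Hr_{j,h}(s_h,a_h)-c_j\Big),$$

so that $\mathbb E_\phi U_\lambda(z_{H+1})=L(\phi\circ\pi,\lambda)$. For $h=H,\dots,1$, define

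$$Q_\lambda(z_h,b):=\sum_{z_{h+1}}K(z_{h+1}|z_h,b)\,U_\lambda(z_{h+1}),\qquad U_\lambda(z_h):=\tau\log\sum_be^{Q_\lambda(z_h,b)/\tau}.$$

Finally, let

$$\phi_\lambda(b|z_h):=e^{(Q_\lambda(z_h,b)-U_\lambda(z_h))/\tau},\qquad F(\lambda):=\mathbb E\,U_\lambda(z_1).$$

Then $\phi_\lambda$ is a modification and $F$ is smooth on $\mathbb R^d$.

**Proof of eq. (2):** Every $\phi$ satisfies $\mathbb E_\phi U_\lambda(z_{h+1})=\mathbb E_\phi Q_\lambda(z_h,b_h)$. Telescoping gives

$$F(\lambda)-L(\phi\circ\pi,\lambda)=\sum_{h=1}^H\mathbb E_\phi\big[U_\lambda(z_h)-Q_\lambda(z_h,b_h)\big]=\tau\sum_{h=1}^H\mathbb E_\phi\log\frac1{\phi_\lambda(b_h|z_h)}.$$

Each expectation in the last sum is nonnegative. For $\phi=\phi_\lambda$, it is an average of entropies of distributions on $A$ points, and so is at most $\log A$.

**Proof of eq. (3):** Differentiating in $\lambda$ gives

$$\nabla U_\lambda(z_h)=\sum_b\phi_\lambda(b|z_h)\sum_{z_{h+1}}K(z_{h+1}|z_h,b)\,\nabla U_\lambda(z_{h+1}).$$

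Hence $\mathbb E_{\phi_\lambda}\nabla U_\lambda(z_h)$ does not depend on $h$. It equals $\nabla F(\lambda)$ at $h=1$ and $g(\phi_\lambda\circ\pi)$ at $h=H+1$.

**Proof of eq. (1):** The infimum in eq. (1) is $V_0(\phi\circ\pi)$ for feasible $\phi$ and $-\infty$ otherwise, so the left side is $V^*(\pi)$. Let $f(\lambda):=\max_\phi L(\phi\circ\pi,\lambda)$. This function is continuous, being a maximum of affine functions with bounded slopes. Taking an optimal feasible $\phi$ shows that $f\ge V^*(\pi)$ on $\mathbb R^d_+$.

By eq. (2) and Assumption 1,

$$F(\lambda)\ge f(\lambda)\ge V_0(\bar\phi\circ\pi)+\xi^\top\lambda\qquad(\lambda\in\mathbb R^d_+),$$

so both $F$ and $f$ attain their minima on $\mathbb R^d_+$. Let $\mu$ minimize $F$ there. Each partial derivative $\partial_jF(\mu)$ is nonnegative, and it vanishes if $\mu_j>0$. By eq. (3), this means that $\phi_\mu$ is feasible and $\mu^\top g(\phi_\mu\circ\pi)=0$. Therefore

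$$V^*(\pi)\le\min_{\mathbb R^d_+}f\le f(\mu)\overset{(i)}{\le}V_0(\phi_\mu\circ\pi)+\tau H\log A\overset{(ii)}{\le}V^*(\pi)+\tau H\log A,$$

where (i) uses eq. (2) and $\mu^\top g(\phi_\mu\circ\pi)=0$, and (ii) uses feasibility. Neither $V^*(\pi)$ nor $f$ depends on $\tau$, so letting $\tau\to0$ proves eq. (1). ∎

## B Proof of Theorem 2

Write $g_t:=g(\pi_t)$. A constraint with $c_j<0$ holds for every policy and its multiplier stays at zero, so we may discard it. The remaining thresholds lie in $[0,Hr_{j,\max}]$ by Assumptions 1 and 2, as do the values $V_j$. Hence $\|g_t\|\le G$. Eq. (4) says that every $\phi$ satisfies

$$V_0(\phi\circ\pi_t)-V_0(\pi_t)+\lambda_t^\top g(\phi\circ\pi_t)\le\lambda_t^\top g_t+\epsilon.\tag{7}$$

### B.1 Proof of item 1 for the duality gap

Taking an optimal feasible $\phi$ in eq. (7) gives $D(\pi_t)\le\lambda_t^\top g_t+\epsilon$. Projection onto $\Lambda$ does not increase the norm, so

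$$\|\lambda_{t+1}\|^2\le\|\lambda_t-\eta g_t\|^2\le\|\lambda_t\|^2-2\eta\big(D(\pi_t)-\epsilon\big)+\eta^2G^2.$$

Summing over $t$ and using $\lambda_0=0$ yields $\frac1T\sum_tD(\pi_t)\le\epsilon+\eta G^2/2=\delta$. ∎

### B.2 Proof of item 2 for the constraint violation

Let $\kappa:=B/\xi_{\min}$, so that $\Lambda=[0,2\kappa]^d$. Taking the Slater modification in eq. (7) gives $\lambda_t^\top g_t\ge\xi_{\min}\|\lambda_t\|-B-\epsilon$. Thus

$$\lambda_t^\top g_t\ge-\epsilon\quad\text{whenever }\|\lambda_t\|\ge\kappa.\tag{8}$$

Consider $\Psi(y):=\frac12(\|y\|-\kappa)_+^2$, which is half the squared distance to a ball (see, e.g., [6]). Its gradient is the continuous map $\theta(y)y$, where $\theta(y):=(1-\kappa/\|y\|)_+$ and $\theta(0):=0$. Its Hessian is zero inside the ball and has eigenvalues in $\{\theta(y),1\}$ outside. So $\Psi$ is convex with a $1$-Lipschitz gradient. For $y_t:=\lambda_t-\eta g_t$, eq. (8) gives

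$$\Psi(y_t)\le\Psi(\lambda_t)-\eta\,\theta(\lambda_t)\lambda_t^\top g_t+\tfrac12\eta^2G^2\le\Psi(\lambda_t)+\eta\delta.\tag{9}$$

Let $o_t:=(y_t-2\kappa\mathbf 1)_+$ be the overflow removed by the projection. Coordinatewise inspection gives $\lambda_{t+1}^\top(y_t-\lambda_{t+1})=2\kappa\|o_t\|_1$. If $o_t\ne0$, then $\|\lambda_{t+1}\|\ge2\kappa$ and so $\theta(\lambda_{t+1})\ge\frac12$. By convexity,

$$\Psi(y_t)\ge\Psi(\lambda_{t+1})+\theta(\lambda_{t+1})\lambda_{t+1}^\top(y_t-\lambda_{t+1})\ge\Psi(\lambda_{t+1})+\kappa\|o_t\|_1.\tag{10}$$

Eqs. (9) and (10) telescope to $\kappa\sum_t\|o_t\|_1\le\eta T\delta$. Summing $y_t\le\lambda_{t+1}+o_t$ gives $-\eta\sum_tg_t\le\lambda_T+\sum_to_t$, whose right side is nonnegative. Therefore

$$\overline W\le\frac{\|\lambda_T\|_1+\sum_t\|o_t\|_1}{\xi_{\min}\,\eta T}\le\frac{2\kappa d}{\xi_{\min}\sqrt T}+\frac{\delta}{\kappa\,\xi_{\min}}=\frac{2Bd}{\xi_{\min}^2\sqrt T}+\frac\delta B.\qquad∎$$

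## C Proof of Theorem 3

Both examples have one state, $H=1$ and $B=1$.

### C.1 Proof of item 1 for one constraint

Take one agent with actions $a\in\{0,1\}$, rewards $r_0=1-a$ and $r_1=a$, and threshold $c=\frac12$. Always playing $1$ verifies Assumption 1 with $\xi=\frac12$. Thus $\Lambda=[0,4]$, and we may take $G=1$.

The Lagrangian of action $a$ is $1-a+\lambda(a-\frac12)$. Let $\pi_t$ play the exact maximizer $a_t:=\mathbb 1\{\lambda_t>1\}$. The multiplier rises by $\eta/2$ when it is at most $1$, and falls by $\eta/2$ otherwise. Since $\eta\le1$, it stays in $[0,\frac32]$ and the projection never acts.

Let $N$ count the iterations with $a_t=0$. Then $0\le\lambda_T=\eta(N-T/2)$, so

$$W=\frac1T\sum_{t=0}^{T-1}2\big(\tfrac12-a_t\big)_+=\frac NT\ge\frac12.$$

The right side of eq. (6) is $10/\sqrt T+\epsilon$, which equals $0.2$ for $T=10^4$ and $\epsilon=0.1$. ∎

### C.2 Proof of item 2 for unequal margins

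Agent 2 has zero reward and no constraints, so it satisfies eq. (4) under any policy. Its actions are the three vectors $v$ in the table below. Agent 1 has thresholds $c=(1,1)$ and two actions:

- The *safe* action gives $r_0=0$ and $(r_1,r_2)=c+\xi$, where $\xi:=(\frac1{14},1)$.
- The *risky* action gives $r_0=1$ and $(r_1,r_2)=c+v$.

All rewards are nonnegative, the safe action verifies Assumption 1, and $\Lambda=[0,28]\times[0,2]$. The risky action maximizes the Lagrangian whenever $\Delta:=1+\lambda^\top(v-\xi)\ge0$.

Let $n$ be a multiple of $103$ and $T=n^2$, so that $\eta=1/n$. Agent 1 always plays the risky action, and agent 2 repeats the following cycle. In the table, $\lambda=(p,q)$.

| Iterations | $v$ | Motion of $(p,q)$ | $\Delta$ |
|---|---|---|---|
| $98n$ | $(-\frac1{14},0)$ | $(0,0)\to(7,0)$ | $1-\frac p7\ge0$ |
| $3n$ | $(1,-1)$ | $(7,0)\to(5,2)\to(4,2)$ | $1+\frac{13}{14}p-2q\ge\frac57$ |
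| $2n$ | $(2,1)$ | $(4,2)\to(0,0)$ | $1+\frac{27}{14}p\ge1$ |

The last column shows that every primal step is exact. The run consists of $n/103$ complete cycles. Over each cycle, the second coordinate of $g_t=v$ sums to $-3n+2n=-n$. Its average is therefore $-\frac1{103}$, and $\xi_2=1$ gives $\overline W\ge\frac1{103}$. ∎
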